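\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsmath}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Spectral controllability for almost every potential]{Spectral controllability of waves for almost every smooth potential on closed non-self-focal surfaces and nonpositively curved manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract.} The Boundary Control approach to spectral estimation requires spectral controllability. We prove this property for the wave equation with almost every smooth real potential, on closed surfaces without self-focal points and on closed manifolds of nonpositive curvature. The control acts on an arbitrary nonempty open set during a sufficiently long time, and the geometric control condition is not assumed. ``Almost every'' refers to arbitrarily small Gaussian perturbations of any smooth potential, whose coefficients at frequency $\mu$ may decay like $e^{-\mu^\alpha}$, $\alpha<1$. For $\alpha=1$ the statement is false.

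\section{Introduction.}

A wave on a closed Riemannian manifold $M$, recorded in an open set $\omega$, is a vector-valued signal
\begin{equation}\label{signal}
y(t)=\sum_{k,\pm}c_k^\pm e^{\pm i\lambda_kt}\phi_k|_\omega,\qquad 0<t<T.
\end{equation}
Here $\lambda_k^2$, $\phi_k$ are the eigenvalues and orthonormal eigenfunctions of $-\Delta+q$. (If $\lambda_k=0$, the two exponentials are replaced by $1$ and $t$.) Spectral estimation seeks to separate the terms of this sum.

Avdonin, Mikhaylov and Mikhaylov \cite{AMM} treat such problems by the Boundary Control (BC) method. The solutions of their equations are controls that drive the dual system from rest exactly to a root vector. They assume that these controls exist. This property is called \emph{spectral controllability}, and it is equivalent to the minimality of the family of exponentials in (\ref{signal}), see \cite{AI}. The applications in \cite{AMM} are one-dimensional. We ask whether the assumption holds in several dimensions when $\omega$ is small.

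It holds under the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}, which requires every geodesic to enter $\omega$. That condition, or a uniform lower bound for eigenfunctions on $\omega$, also underlies the results on passive measurements in \cite{FK}. When some geodesics miss $\overline\omega$, the positive results known to us use separation of variables, see \cite{Al,AlM}. On a general manifold, Laurent and L\'eautaud \cite{LL} showed that for $T>2\max\operatorname{dist}(\cdot,\omega)$ waves of frequency at most $\Lambda$ are observable with constant $e^{C\Lambda}$. Lebeau \cite{Le} showed that the exponential loss really occurs for analytic coefficients. Such a bound does not give minimality, because the Fourier transform of a compactly supported time filter cannot decay exponentially.

We show that for almost every smooth potential the loss is only $e^{\Lambda^\beta}$, with $\beta<1$, provided $T$ is large. All eigenmodes, and a whole space of Gevrey vectors, are then exactly reachable. We need two geometric hypotheses: the geodesic loops at each point have measure zero, and every geodesic crosses some geodesic segment with both ends in $\omega$. They hold for \emph{every} $\omega$ on a generic closed surface, where stable closed geodesics may be present, and on every closed manifold of nonpositive curvature. The time $T$ is deterministic. The exceptional set cannot be dropped: for a small disc in a closed orientable hyperbolic surface it contains all real analytic potentials. We do not treat the round sphere or manifolds with boundary.

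The proof has two steps. For each frequency $\Lambda$ we first construct a fixed number $J$ of potentials whose singly scattered waves reveal the whole state. This uses the matrix concentration theorem of Bandeira, Boedihardjo and van Handel \cite{BBH}. In a smooth perturbation, however, these potentials have amplitudes $O(\Lambda^{-\infty})$, and the background may scatter much more strongly than they do. The second step removes this difficulty. By a division argument, the smallest singular value of the observation operator is bounded below by a polynomial in the $J$ amplitudes of degree $O(\Lambda^{2n/J})$, where $n=\dim M$. A determinant would give a degree of order $\Lambda^n$. Small random potentials were used to lift singular values by Sj\"ostrand \cite{Sj}, in a different problem. The closest predecessor of the second step that we know is the matrix Cartan estimate of \cite{BGS}.

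In the second section we state the main theorem and reduce it to frequency bands. The third and fourth sections contain the two steps of the proof. The last section gives the applications and the analytic counterexample.

\section{The observation problem for the wave equation.}

Let $M$ be a smooth closed connected Riemannian manifold of dimension $n\geqslant2$, and let $\omega\subset M$ be open and nonempty. For real $q\in C^\infty(M)$ we put $A_q=-\Delta+q$ and consider the systems
\begin{gather}
u_{tt}+A_qu=0,\label{free}\\
v_{tt}+A_qv=1_\omega f,\qquad v(0)=v_t(0)=0,\label{contr}
\end{gather}
where $f\in L_2((0,T)\times\omega)$. We write $\|u\|_T$ for the norm in $L_2((0,T)\times\omega)$. Let $P_q=|A_q|^{1/2}$ and $P=P_0$, and let $E_q(I)$ be the spectral subspace of $P_q$ for an interval $I$. The eigenvalues and real orthonormal eigenfunctions of $P$ are denoted by $\mu_k$, $e_k$.

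\begin{assumption}\label{A}
\begin{itemize}
\item[a)] $M$ has no self-focal points: for each $x$, the directions of the geodesics that leave $x$ and return to $x$ have measure zero in the unit sphere.
\item[b)] Every complete geodesic intersects a geodesic segment whose two ends lie in $\omega$.
\end{itemize}
\end{assumption}

Condition a) holds for a residual set of metrics \cite{SZ}.

\begin{proposition}\label{geom}
If $n=2$, condition b) holds for every $\omega$. If $M$ has nonpositive sectional curvature, both conditions hold for every $\omega$.
\end{proposition}
\begin{proof}
Let $n=2$ and let $\Gamma$ be a geodesic that misses $\omega$. A geodesic from a point of $\omega$ to a point of $\Gamma$ crosses $\Gamma$ transversally. All nearby geodesics therefore cross $\Gamma$ too. By Poincar\'e recurrence, almost all of them return to $\omega$ afterwards.

In nonpositive curvature there are countably many loops at $x$, which gives a). In the universal cover $\exp_x^{-1}$ is $1$-Lipschitz. Hence the ball of radius $\operatorname{diam}M$ about $\exp_x(t\xi)$, which meets a lift of $\omega$, is seen from $x$ under an angle $O(1/t)$. Thus the directions at $x$ leading to $\omega$ form an open dense set, and this set contains two opposite vectors.
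\end{proof}

We fix $0<\alpha<1$ and a real $q_0\in C^\infty(M)$, and take
\begin{equation}\label{random}
q=q_0+\sum_k\sigma_kg_ke_k,\qquad \inf_k\sigma_ke^{\mu_k^\alpha}>0,\qquad \sigma_k=O(\mu_k^{-N})\ \text{ for all }N,
\end{equation}
where the $g_k$ are independent standard Gaussian variables. Almost surely $q$ is smooth.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold and let $0<\alpha<\beta<1$. There is a time $T$, depending only on $M,\omega,\alpha,\beta$, with the following property. For every random potential (\ref{random}), almost surely there is $C$ such that all finite energy solutions of (\ref{free}) satisfy
\begin{equation}\label{obs}
\sum_ke^{-2|\lambda_k|^\beta}\left(|(u(0),\phi_k)|^2+|(u_t(0),\phi_k)|^2\right)\leqslant C\|u\|_T^2.
\end{equation}
\end{theorem}

Since $q_0$ is arbitrary, (\ref{obs}) holds for a prevalent set of potentials in $C^\infty(M;\R)$, in the sense of \cite{HSY}.

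It is enough to work in one dyadic band at a time. Consider the inequality
\begin{equation}\label{band}
\|a\|<e^{\Lambda^\gamma}\|e^{itP_q}a\|_T,\qquad 0\ne a\in E_q([\Lambda,4\Lambda]).
\end{equation}

\begin{lemma}\label{glue}
Let $0<\gamma<\beta<1$. If (\ref{band}) holds for all large $\Lambda\in2^{\mathbb N}$, then (\ref{obs}) holds with $T+1$ in place of $T$.
\end{lemma}
\begin{proof}
By density we may take $u$ to be a finite sum of modes. We use the convention $\widehat\theta(\mu)=\int\theta(r)e^{-ir\mu}dr$. Fix a Gevrey function $\theta\in C_0^\infty(0,1)$ with $\widehat\theta(0)=1$ and $|\widehat\theta(\mu)|\leqslant Ce^{-|\mu|^\beta}$.

For large $R$, let $u_R$ be the part of $u$ with $\lambda_k^2<R^2$. We remove it, in the spirit of \cite{Ha}, by setting
$$
\widetilde u=\prod_{\lambda_k^2<R^2}(\partial_t^2+\lambda_k^2)\,u=\sum_{|\lambda|\geqslant R}e^{i\lambda t}a_\lambda,\qquad a_\lambda\in\ker(A_q-\lambda^2).
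$$
Let $X=\max e^{-|\lambda|^\gamma}\|a_\lambda\|$ be attained at $\lambda_*$. After complex conjugation we may assume $\lambda_*>0$. Choose a dyadic $\Lambda$ with $3\Lambda/2\leqslant\lambda_*\leqslant3\Lambda$, and consider
$$
\int\theta(r)e^{-i\lambda_*r}\widetilde u(t+r)\,dr=\sum_\lambda\widehat\theta(\lambda_*-\lambda)e^{i\lambda t}a_\lambda.
$$
Integration by parts bounds the norm $\|\cdot\|_T$ of the left side by $C_R\Lambda^{C_R}\|u\|_{T+1}$. If $\lambda\notin[\Lambda,4\Lambda]$, then $|\lambda-\lambda_*|\geqslant(|\lambda|+\Lambda)/5$. The sum of the terms with such $\lambda$ has norm at most
$$
CX\sum_\lambda\exp\left(|\lambda|^\gamma-((|\lambda|+\Lambda)/5)^\beta\right).
$$
By Weyl's law this is at most $X/2$ once $R$ is large. We fix such an $R$ and apply (\ref{band}) to the other terms:
$$
e^{\lambda_*^\gamma}X\leqslant e^{\Lambda^\gamma}\left(C_R\Lambda^{C_R}\|u\|_{T+1}+X/2\right).
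$$
Hence $X\leqslant C\|u\|_{T+1}$. The numbers $\prod_{\lambda_k^2<R^2}|\lambda_k^2-\lambda^2|$ are bounded below for $|\lambda|\geqslant R$. So the amplitudes of $u-u_R$ are at most $Ce^{|\lambda|^\gamma}\|u\|_{T+1}$.

The waves $u_R$ form a finite-dimensional space. On it $\|\cdot\|_T$ is a norm, by unique continuation for eigenfunctions. Choose $\theta_1\geqslant0$ with the properties of $\theta$, supported so close to $0$ that the filter $u\mapsto\int\theta_1(r)u(\cdot+r)dr$ is injective on this space. The filtered $u$ and the filtered $u-u_R$ both have norm $\|\cdot\|_T$ at most $C\|u\|_{T+1}$. This bounds $u_R$. Summation over $k$ gives (\ref{obs}).
\end{proof}

\section{Single scattering.}

In this section and the next, Assumption \ref{A} holds, $\Lambda$ is large, and $D=\Lambda^{n-1}$. We fix $\kappa\in C_0^\infty(1/16,8)$ equal to $1$ on $[1/8,7]$. The geodesic flow on $T^*M\setminus0$ is denoted by $\Phi^r$.

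\subsection{Test waves that return to the observation set}

Given finitely many functions $\chi_\nu\in C_0^\infty(-L,L)$ and pseudodifferential operators $\Psi_\nu$ of order zero, we define the column of operators
$$
G(\tau)=\left(\Psi_\nu\,\widehat\chi_\nu(P-\tau)\,\kappa(P/\Lambda)\right)_\nu.
$$

\begin{lemma}\label{cut}
One can choose $L$, $\chi_\nu$, $\Psi_\nu$, a function $b\in C^\infty(M;[0,1])$ and $c>0$, all independent of $\Lambda$, so that
\begin{itemize}
\item[i)] every geodesic meets $\{b>0\}$;
\item[ii)] for $r\in\supp\chi_\nu'$, the map $\Phi^{-r}$ carries the microsupport of $\Psi_\nu$ into $T^*\omega$;
\item[iii)] $\|G(\tau)\delta_y\|^2\geqslant cD$ for $y\in\supp b$ and $\Lambda/5\leqslant\tau\leqslant6\Lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x$ lie on a segment with ends in $\omega$. The unit covectors $\xi$ at $x$ whose geodesic meets $\omega$ at a positive and at a negative time form a nonempty open set. By a), we can choose one whose geodesic passes through $x$ only at time zero.

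Take $\chi\in C_0^\infty(\R)$, equal to $1$ near $0$, such that $\Phi^{-r}(x,\xi)$ lies over $\omega$ for $r\in\supp\chi'$. Take also a cutoff $\chi^0$, equal to $1$ near $0$, with very small support. Let $\Psi$ be elliptic at $(x,\xi)$, with principal symbol $\psi$. If its microsupport and a neighborhood $U$ of $x$ are small enough, then ii) holds, and for $r\in\supp(\chi-\chi^0)$ the image of the microsupport under $\Phi^{-r}$ has no point over $\overline U$.

For $y\in\overline U$ we can therefore replace $\chi$ by $\chi^0$, and then omit $\kappa$, in $\Psi\widehat\chi(P-\tau)\kappa(P/\Lambda)\delta_y$. The error is $O(\Lambda^{-\infty})$. By Egorov's theorem and the short time parametrix \cite[Section 29.1]{Ho}, the squared norm of this function is
$$
\Big(\frac{\tau}{2\pi}\Big)^{n-1}\int_{S_y^*M}\int_\R|\chi^0(r)\,\psi(\Phi^r(y,\eta))|^2\,dr\,d\eta+O(\tau^{n-2}).
$$
After shrinking $U$, the integral is positive on $\overline U$. By b) and the compactness of $S^*M$, finitely many such sets $U$ suffice to meet every geodesic. The same is true of a compact subset of their union. We take $b$ positive on this subset and supported in the union.
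\end{proof}

For $T>2L$ and $F\in L_2((0,T)\times M)$ we put
$$
(\mathcal R_qF)(t)=\Big(\Psi_\nu\int\chi_\nu(r)e^{-irP_q}\kappa(P_q/\Lambda)F(t+r)\,dr\Big)_\nu,\qquad L<t<T-L.
$$
This operator is bounded between the $L_2$ spaces, uniformly in $\Lambda$ and $q$. If $F=u_{tt}+A_qu$, integration by parts turns the integral into
$$
\int(\chi_\nu''-2i\chi_\nu'P_q)e^{-irP_q}\kappa(P_q/\Lambda)u(t+r)\,dr.
$$
We split $u=1_\omega u+1_{M\setminus\omega}u$. Property ii) and Egorov's theorem give
\begin{equation}\label{read}
\mathcal R_q(u_{tt}+A_qu)=\mathcal R'_q(1_\omega u)+\mathcal R_q''u,\qquad\|\mathcal R'_q\|\leqslant C\Lambda,\quad\|\mathcal R''_q\|=O(\Lambda^{-\infty}).
\end{equation}
Each constant here involves finitely many seminorms of $q$. Thus (\ref{read}) is uniform on bounded subsets of $C^\infty(M)$.

\subsection{A random matrix estimate}

We use two results on sums with independent standard Gaussian coefficients $g_i$. First, for $d_1\times d_2$ matrices $B_i$ we have by \cite{Tr}
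\begin{equation}\label{tropp}
\mathbb P\Big(\Big\|\sum g_iB_i\Big\|\geqslant t\Big)\leqslant(d_1+d_2)\exp\Big(-\frac{t^2}{2\max(\|\sum B_i^*B_i\|,\|\sum B_iB_i^*\|)}\Big).
\end{equation}
Second, let $H_i$ be Hermitian $d\times d$ matrices. Let $\ell_i$ be the creation operators on the full Fock space, so that $\ell_i^*\ell_j=\delta_{ij}$. With sums over $i\geqslant1$, put
\begin{gather*}
H=H_0+\sum g_iH_i,\qquad H_{\rm free}=H_0\otimes1+\sum H_i\otimes(\ell_i+\ell_i^*),\\
\Sigma^2=\Big\|\sum H_i^2\Big\|,\qquad v=\sup\Big\{\Big\|\sum c_iH_i\Big\|_{HS}:\ c_i\in\R,\ \sum c_i^2=1\Big\}.
\end{gather*}
By \cite[Theorem 2.10]{BBH}, with probability at least $1-e^{-t^2}$ every eigenvalue $z$ of $H$ satisfies
\begin{equation}\label{bbh}
\operatorname{dist}(z,\operatorname{spec}H_{\rm free})\leqslant C\left((v\Sigma)^{1/2}(\log d)^{3/4}+vt\right),
\end{equation}
where $C$ is universal.

Let $w_1,\ldots,w_J$ be independent real white noises on $M$. For $a=(a_1,\ldots,a_J)\in C^\infty(M)^J$ we write $Sa=\sum_jbw_ja_j$.

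\begin{lemma}\label{rm}
Let $Q$ be an operator from $L_2(M)$ to a Hilbert space, and let $\Pi$ be an orthogonal projection in $L_2(M)$. Suppose that each of the operators $Z=Q^*$ and $Z=\Pi$ has rank at most $K\Lambda^n$, takes values in $C^\infty(M)$, and satisfies
\begin{equation}\label{cluster}
\|Zy\|_{L_2}\leqslant K,\quad\|Zy\|_{L_\infty}^2\leqslant KD,\quad\|Zy\|_{L_4}^4\leqslant KD\Lambda^{-1/2}\qquad(\|y\|=1).
\end{equation}
Put
$$
m_1^2=\min_{h\in\operatorname{Ran}\Pi,\ \|h\|=1}\int_Mb^2|h|^2\|Q\delta_x\|^2dx,\qquad m_2^2=J\|Q\|^2\max_x\|\Pi\delta_x\|^2.
$$
Then with probability $1-O(\Lambda^{-\infty})$
$$
\left(m_1-m_2-o(D^{1/2})\right)\|a\|\leqslant\|QSa\|\leqslant CD^{1/2}\|a\|,\qquad a\in(\operatorname{Ran}\Pi)^J.
$$
The constant and the remainders depend only on $M,K,J$.
\end{lemma}
\begin{proof}
Let $B$ be the restriction of $QS$ to $(\operatorname{Ran}\Pi)^J$, with values in $\operatorname{Ran}Q$. The covariance of white noise gives
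\begin{gather*}
\mathbb E\|Ba\|^2=\sum_j\int b^2|a_j|^2\|Q\delta_x\|^2dx,\\
\mathbb E\|B^*y\|^2=J\int b^2|Q^*y|^2\|\Pi\delta_x\|^2dx.
\end{gather*}
Therefore $m_1^2\leqslant\mathbb EB^*B\leqslant CD$ and $\mathbb EBB^*\leqslant m_2^2\leqslant CD$.

To make the parameter $v$ small we separate a part of the noise. Let $K_Q$ and $K_\Pi$ be the kernels of $Q^*Q$ and $\Pi$. For a real function $h$ we have $\|Qbh\Pi\|_{HS}^2=(\mathcal Kh,h)$, where $\mathcal K$ is the nonnegative finite rank operator with kernel
$$
\mathcal K(x,y)=b(x)b(y)\operatorname{Re}\left(K_Q(x,y)K_\Pi(y,x)\right).
$$
Let $k_i>0$ and $h_i$ be its nonzero eigenvalues and real orthonormal eigenfunctions. Then $B=\sum g_{ij}B_{ij}$, where $g_{ij}=(w_j,h_i)$ and $B_{ij}a=Q(bh_ia_j)$. Since $K_Q(\cdot,x)=Q^*(Q\delta_x)$, and likewise for $\Pi$, the bounds (\ref{cluster}) imply
$$
\sum_ik_i^2h_i(x)^2=\int\mathcal K(x,y)^2dy\leqslant CD^3\Lambda^{-1/2}.
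$$
Call $i$ \emph{large} if $k_i>D\Lambda^{-1/6}$. The sum of $h_i(x)^2$ over large $i$ is at most $CD\Lambda^{-1/6}$. The same bound follows for the corresponding sums of $B_{ij}^*B_{ij}$ and of $B_{ij}B_{ij}^*$. By (\ref{tropp}), the large indices contribute $o(D^{1/2})$ to $B$, with the required probability.

Let $Y$ be the sum of the remaining terms, divided by $D^{1/2}$. Its free model is
$$
Y_{\rm free}=D^{-1/2}\sum B_{ij}\otimes\ell_{ij}+D^{-1/2}\sum B_{ij}\otimes\ell_{ij}^*=:Y_1+Y_2.
$$
We have $Y_1^*Y_1=\mathbb EY^*Y\otimes1$ and $Y_2Y_2^*=\mathbb EYY^*\otimes1$. Hence $\|Y_{\rm free}\|\leqslant C$, and $Y_{\rm free}$ is bounded below by a number $s_0\geqslant D^{-1/2}(m_1-m_2)-o(1)$.

We apply (\ref{bbh}), with $t=\log\Lambda$, to
$$
H=\begin{pmatrix}0&Y^*\\Y&1\end{pmatrix}.
$$
Here $\Sigma\leqslant C$ and $v^2\leqslant2\Lambda^{-1/6}$, so the right side of (\ref{bbh}) is $o(1)$. This proves the upper bound.

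For the lower bound we may assume $s_0>0$. Put $z(s)=(1-\sqrt{1+4s^2})/2$. Taking a Schur complement, we see that $H_{\rm free}$ has no spectrum in $(z(s_0),1)$. If $s=\min_{\|a\|=1}\|Ya\|$, then $z(s)\leqslant0$ is an eigenvalue of $H$. Hence $z(s)\leqslant z(s_0)+o(1)$, which gives $s\geqslant s_0-o(1)$.
\end{proof}

\subsection{Construction of the scatterers}

\begin{proposition}\label{born}
Let $J\geqslant4n$. There are a time $T$ and, for all large $\Lambda$, real functions
$$
p_1,\ldots,p_J\in E_0([0,\Lambda^{1+1/J}]),\qquad|p_j|\leqslant1,
$$
with the following property. If $\mathcal B\subset C^\infty(M;\R)$ is bounded, $q\in\mathcal B$ and $\Lambda\geqslant\Lambda(\mathcal B)$, then
\begin{equation}\label{bornineq}
\|a\|\leqslant\Lambda\Big\|\mathcal R_q\sum_jp_je^{itP_q}a_j\Big\|,\qquad a\in E_q([\Lambda/2,5\Lambda])^J.
\end{equation}
\end{proposition}
\begin{proof}
We first work with $q=0$ and with the distributions $bw_j$. Constants may depend on $J$.

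\emph{Narrow spectral windows.} Sogge's estimates \cite{So} imply that for $h\in E_0([k,k+1])$ with $\|h\|=1$,
$$
\|h\|^2_{L_\infty}\leqslant C(1+k)^{n-1},\qquad\|h\|_{L_4}^4\leqslant C(1+k)^{n-3/2}.
$$
So (\ref{cluster}) holds for the projections $\Pi_k=1_{[k,k+1)}(P)$, $0\leqslant k\leqslant8\Lambda$. Summing over $k$, we see that it also holds for $G(\tau)^*$.

We apply Lemma \ref{rm} to all pairs $\Pi_k,\Pi_l$ with integer $k,l$. With probability tending to one, $\|\Pi_kS\Pi_l\|\leqslant CD^{1/2}$ for all of them. Since $\widehat\chi_\nu$ is a Schwartz function, it follows that
\begin{equation}\label{upper}
\|G(\lambda)S1_I(P)\|+\|G'(\lambda)S1_I(P)\|\leqslant CD^{1/2}
\end{equation}
for all real $\lambda$ and all intervals $I\subset[0,7\Lambda]$ of length at most one.

Next take $Q=G(\tau)$ and $\Pi=1_{[\tau,\tau+3\epsilon]}(P)$, where $\epsilon$ is small and $\tau\in\epsilon\mathbb Z\cap[\Lambda/5,6\Lambda]$. By Lemma \ref{cut} i) and Egorov's theorem, the operator $\int_{-T_1}^{T_1}e^{-itP}b^2e^{itP}dt$ has a positive principal symbol for some $T_1$. For $h\in\operatorname{Ran}\Pi$ we have $\|e^{itP}h-e^{it\tau}h\|\leqslant3\epsilon|t|\|h\|$. G\aa rding's inequality then gives $\|bh\|\geqslant c\|h\|$ for small $\epsilon$ and large $\Lambda$. Together with iii), this shows that $m_1^2\geqslant cD$, with $c$ independent of $\epsilon$.

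Under Assumption \ref{A} a), the theorem of Sogge and Zelditch \cite{SZ} states that
$$
\sum_{\mu_k\leqslant\mu}e_k(x)^2=c_n\mu^n+o(\mu^{n-1})\quad\text{uniformly in }x.
$$
Hence $m_2^2\leqslant C\epsilon D$ for $\Lambda\geqslant\Lambda(\epsilon)$. For small $\epsilon$, Lemma \ref{rm} now gives, with probability tending to one,
\begin{equation}\label{lower}
\|G(\tau)Sa\|\geqslant cD^{1/2}\|a\|,\qquad a\in E_0([\tau,\tau+3\epsilon])^J,
\end{equation}
for all these $\tau$. Again $c$ does not depend on $\epsilon$.

\emph{The whole band.} On $\mathcal H=E_0([\Lambda/4,6\Lambda])^J$ we define
$$
\mathcal C=\sum_{\mu\in\operatorname{spec}P}G(\mu)S1_{\{\mu\}}(P),\qquad\text{so that}\quad\mathcal R_0(Se^{itP}a)=\mathcal Ce^{itP}a.
$$
If $a$ has spectrum in $[\tau,\tau']$, then
$$
\mathcal Ca=G(\tau)Sa+\int_\tau^{\tau'}G'(\lambda)S1_{[\lambda,\tau']}(P)a\,d\lambda.
$$
By (\ref{upper}) and (\ref{lower}), we can fix $\epsilon$ so that $\|\mathcal Ca\|\geqslant cD^{1/2}\|a\|$ whenever the spectrum of $a$ lies in an interval of length $2\epsilon$. Summing over unit intervals, we also get
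$$
\|\mathcal Ca\|\leqslant CD^{1/2}\|(1+|P-\tau|)a\|,\qquad a\in\mathcal H,\quad\tau\in\R.
$$

We pass to finite time by the argument of \cite{BZ,RTTT}. Take $0\ne\varphi\in C_0^\infty(0,1)$ with $|\varphi|\leqslant1$. Plancherel's formula gives
$$
\int_0^{T_0}\|\mathcal Ce^{itP}a\|^2dt\geqslant\frac{T_0^2}{2\pi}\int_\R\|\mathcal C\widehat\varphi(T_0(\tau-P))a\|^2d\tau.
$$
Write $\widehat\varphi(T_0(\tau-P))a=a_\tau+a_\tau'$, where $a_\tau$ is the part with $|P-\tau|\leqslant\epsilon$. For large $T_0$,
$$
\int\|a_\tau\|^2d\tau\geqslant\frac c{T_0}\|a\|^2,\qquad\int\|(1+|P-\tau|)a_\tau'\|^2d\tau\leqslant\frac C{T_0^2}\|a\|^2.
$$
The time integral is therefore at least $(cT_0-C)D\|a\|^2$. We fix $T_0$ large, independently of $\Lambda$, and put $T=T_0+2L$. Since $e^{iLP}$ is unitary,
\begin{equation}\label{white}
\|\mathcal R_0(Se^{itP}a)\|\geqslant2D^{1/2}\|a\|,\qquad a\in\mathcal H.
\end{equation}

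\emph{Truncation of the noise.} Put $\Lambda'=\Lambda^{1+1/J}$ and $\widetilde p_j=1_{[0,\Lambda']}(P)(bw_j)$. With probability tending to one,
$$
\|w_j\|_{H^{-n}}\leqslant\Lambda,\qquad\|\widetilde p_j\|_{L_\infty}\leqslant\Lambda^{n/2+1/4}.
$$
Indeed, the first bound is Markov's inequality, and it implies a polynomial bound for $\nabla\widetilde p_j$. The variance of $\widetilde p_j(x)$ is at most $C\Lambda^{n+1/4}$, so the second follows from Gaussian tails on a net of polynomial size. We fix a realization satisfying these bounds and (\ref{white}).

The left side of (\ref{white}) involves only pairings of $bw_j$ with products of two functions in $E_0([0,8\Lambda])$. For unit factors, such a product has $H^{n+k}$ norm at most $C_k\Lambda^{2n+k}$. Its part above frequency $\Lambda'$ is thus $O(\Lambda^{-\infty})$ in $H^n$. We may therefore replace $bw_j$ by $\widetilde p_j$. With $p_j=\Lambda^{-n/2-1/4}\widetilde p_j$ we obtain
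\begin{equation}\label{zero}
\Big\|\mathcal R_0\sum_jp_je^{itP}a_j\Big\|\geqslant\Lambda^{-3/4}\|a\|,\qquad a\in\mathcal H.
\end{equation}

\emph{The background potential.} The operator $P_q-P$ has order $-1$, uniformly for $q\in\mathcal B$. By Duhamel's formula, for each $\kappa_1\in C_0^\infty(0,\infty)$,
$$
\|e^{itP_q}\kappa_1(P_q/\Lambda)-e^{itP}\kappa_1(P/\Lambda)\|\leqslant C\Lambda^{-1},\qquad|t|\leqslant T.
$$
In particular $\|\mathcal R_q-\mathcal R_0\|\leqslant C\Lambda^{-1}$. Choose $\kappa_1$ supported in $[1/4,6]$ and equal to $1$ on $[1/2,5]$, and apply (\ref{zero}) to $\kappa_1(P/\Lambda)a$. The norm on the right of (\ref{bornineq}) is at least $(\Lambda^{-3/4}-C\Lambda^{-1})\|a\|$. This proves the proposition.
\end{proof}

\section{Scatterers of arbitrarily small amplitude.}

Let $E$ be a Hilbert space of finite dimension $N$. Denote by $\mathcal A$ the Banach algebra of power series $F(z)=\sum F_{\mathbf k}z^{\mathbf k}$, $z\in\C^J$, whose coefficients are operators in $E$, with the norm $\|F\|_{\mathcal A}=\sum\|F_{\mathbf k}\|$. We write $|z|=\max|z_j|$. Let $\mathcal P_m$ be the set of scalar polynomials of degree less than $m$ in each variable, the moduli of whose coefficients sum to $1$.

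The next lemma combines the Banach algebra proof of Weierstrass division with a count of dimensions.

\begin{lemma}\label{div}
Let $W_j(z)=z_jI-X_j(z)$, where $\|X_j\|_{\mathcal A}\leqslant1/2$, $j=1,\ldots,J$. If $m^J>N^2$, there is $f\in\mathcal P_m$ such that
$$
|f(z)|\,\|a\|\leqslant2\max_j\|W_j(z)a\|,\qquad a\in E,\quad|z|\leqslant1.
$$
\end{lemma}
\begin{proof}
Assign each nonconstant monomial to the first variable that it contains. This defines linear maps $D_j$ on $\mathcal A$ with
$$
F=F(0)+\sum_j(D_jF)z_j,\qquad\sum_j\|D_jF\|_{\mathcal A}\leqslant\|F\|_{\mathcal A}.
$$
The map $\mathcal TF=\sum_j(D_jF)X_j$ has norm at most $1/2$. For a scalar polynomial $f$ put $F=(1-\mathcal T)^{-1}(fI)$. Then
$$
fI=F-\mathcal TF=F(0)+\sum_j(D_jF)W_j.
$$
The operator $F(0)$ depends linearly on $f$ and belongs to a space of dimension $N^2<m^J$. So it vanishes for some $f\in\mathcal P_m$. For this $f$ we have $\|F\|_{\mathcal A}\leqslant2$, and the lemma follows.
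\end{proof}

\begin{lemma}\label{small}
Let $f\in\mathcal P_m$ and $0<\rho,\eta\leqslant1$. Then $|f|\geqslant m^{-J}(\rho\eta/3m)^{Jm}$ on the cube $[-\rho,\rho]^J$, outside a set of relative measure at most $J\eta$.
\end{lemma}
\begin{proof}
Consider a polynomial $c\prod(x-x_i)$ in one variable, of degree less than $m$. Its coefficients are bounded by $|c|\prod(1+|x_i|)$. Outside a subset of $[-\rho,\rho]$ of relative measure at most $\eta$, all $|x-x_i|$ are at least $\rho\eta/m$. There
$$
1+|x_i|\leqslant2+|x-x_i|\leqslant\frac{3m}{\rho\eta}|x-x_i|.
$$
So the modulus of the polynomial is at least $(\rho\eta/3m)^m$ times that of its largest coefficient. Now $f$ has a coefficient of modulus at least $m^{-J}$, and we apply this estimate to the variables one after another.
\end{proof}

Let $T$ and $p_j$ be as in Proposition \ref{born}. We put
$$
\delta=\Lambda^{-2n-4},\qquad p_z=\delta\sum_jz_jp_j.
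$$

\begin{proposition}\label{poly}
Let $\mathcal B\subset C^\infty(M;\R)$ be bounded. For $\Lambda\geqslant\Lambda(\mathcal B)$ and every $q\in\mathcal B$ there is $f\in\mathcal P_m$, with $m\leqslant C\Lambda^{2n/J}$, such that
$$
|f(z)|\,\|a\|\leqslant\Lambda^{2n+7}\|e^{itP_{q+p_z}}a\|_T
$$
for all $z\in[-1,1]^J$ and $a\in E_{q+p_z}([\Lambda,4\Lambda])$.
\end{proposition}
\begin{proof}
The operator $A_q$ has $O(\Lambda^n)$ eigenvalues below $26\Lambda^2$. We can therefore choose $\Lambda_-\in(\Lambda/2,\Lambda)$ and $\Lambda_+\in(4\Lambda,5\Lambda)$ such that $\Lambda_\pm^2$ lie at distance at least $\Lambda^{-n}$ from its spectrum. Let $E=E_q([\Lambda_-,\Lambda_+])$, so that $N=\dim E\leqslant C\Lambda^n$. By (\ref{bornineq}) there are operators $\mathcal L_j$, with values in $E$ and of norm at most $\Lambda$, such that
\begin{equation}\label{left}
\mathcal L_j\mathcal R_q\sum_kp_ke^{itP_q}a_k=a_j,\qquad a_1,\ldots,a_J\in E.
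\end{equation}

For complex $z$ with $|z|\leqslant2$ we define
$$
U(z,t)=\frac1{2\pi i}\oint e^{it\sqrt\zeta}(\zeta-A_q-p_z)^{-1}d\zeta.
$$
The contour is the boundary of the rectangle $[\Lambda_-^2,\Lambda_+^2]+i[-1,1]$. It has length $O(\Lambda^2)$, and on it the resolvent has norm at most $2\Lambda^n$. Thus $U$ is holomorphic in $z$, and for $0\leqslant t\leqslant T$
\begin{equation}\label{U}
\|U(z,t)-U(0,t)\|\leqslant C\Lambda^{2n+2}\delta=C\Lambda^{-2}.
\end{equation}
For $a\in E$ the function $u_z(t)=U(z,t)a$ satisfies
$$
(\partial_t^2+A_q)u_z=-p_zu_z,\qquad u_0(t)=e^{itP_q}a.
$$

We define operators in $E$ by $W_j(z)a=-\delta^{-1}\mathcal L_j\mathcal R_q'(1_\omega u_z)$. By (\ref{read}),
\begin{equation}\label{W}
\|W_j(z)a\|\leqslant C\Lambda^{2n+6}\|u_z\|_T.
\end{equation}
On the other hand, (\ref{read}), (\ref{left}) and (\ref{U}) give
$$
W_j(z)a=\mathcal L_j\mathcal R_q\sum_kz_kp_ku_z+\delta^{-1}\mathcal L_j\mathcal R''_qu_z=z_ja+O(\Lambda^{-1})\|a\|
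$$
for $|z|\leqslant2$. By Cauchy's inequalities, $\|z_jI-W_j\|_{\mathcal A}\leqslant C\Lambda^{-1}\leqslant1/2$. Lemma \ref{div} and (\ref{W}) provide $f$ with
$$
|f(z)|\,\|a\|\leqslant\Lambda^{2n+7}\|u_z\|_T,\qquad|z|\leqslant1.
$$

For real $z$, the operator $U(z,0)$ is the orthogonal projection onto the space $E_{q+p_z}([\Lambda_-,\Lambda_+])$. By (\ref{U}) it maps $E$ onto that space. Since $u_z(t)=e^{itP_{q+p_z}}u_z(0)$ and $\|u_z(0)\|\leqslant\|a\|$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $J\geqslant4n$ and $\gamma$ with
$$
\alpha+\frac{2n+1}J<\gamma<\beta,
$$
and take $T$ from Proposition \ref{born}. Let $\mathcal B\subset C^\infty(M;\R)$ be compact. Denote by $F_\Lambda$ the set of potentials in $\mathcal B$ for which (\ref{band}) fails. It is closed, because unit vectors in the band remain in a compact subset of $L_2(M)$. Put $\rho=\exp(-2\Lambda^{\alpha(1+1/J)})$.

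We claim that for large $\Lambda$ and every smooth real $q'$, the set
$$
\{z\in[-\rho,\rho]^J:\ q'+p_z\in F_\Lambda\}
$$
has relative measure at most $2^JJ/\Lambda$. Suppose that it contains a point $z^0$. We apply Proposition \ref{poly} to $q'+p_{z^0}\in\mathcal B$, and Lemma \ref{small} to the cube $[-2\rho,2\rho]^J$ with $\eta=1/\Lambda$. Outside a subset of that cube of relative measure at most $J/\Lambda$,
$$
|f|\geqslant\exp\left(-C\Lambda^{2n/J+\alpha(1+1/J)}\right)>\Lambda^{2n+7}e^{-\Lambda^\gamma}.
$$
Whenever $z-z^0$ is outside this subset, (\ref{band}) holds for $q'+p_z$. The claim follows.

Now let $q$ be the random potential (\ref{random}). The functions $p_j$ contain only frequencies up to $\Lambda^{1+1/J}$. Hence, for $|z|\leqslant\rho$ and large $\Lambda$,
$$
\sum_k\sigma_k^{-2}(p_z,e_k)^2\leqslant1.
$$
The Cameron--Martin formula and the Cauchy--Schwarz inequality give
$$
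\mathbb P(q\in F_\Lambda)^2\leqslant e\,\mathbb P(q+p_z\in F_\Lambda).
$$
Averaging over $z\in[-\rho,\rho]^J$ and using the claim, we get $\mathbb P(q\in F_\Lambda)\leqslant C\Lambda^{-1/2}$. This is summable over dyadic $\Lambda$. By the Borel--Cantelli lemma, almost every $q\in\mathcal B$ satisfies the hypothesis of Lemma \ref{glue}. Since $\mathbb P(q\in\mathcal B)$ can be made arbitrarily close to one, the theorem holds with the time $T+1$.
\end{proof}

\section{Applications and the analytic case.}

\subsection{Spectral controllability and the equations of the BC method}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{main}, and with its time $T$, the following statements hold almost surely.
\begin{itemize}
\item[a)] Every pair $(v_0,v_1)$ with
$$
\sum_ke^{2|\lambda_k|^\beta}\left(|(v_0,\phi_k)|^2+|(v_1,\phi_k)|^2\right)<\infty
$$
equals $(v(T),v_t(T))$ for some control in (\ref{contr}). In particular, the system is spectrally controllable.
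\item[b)] The family $\{e^{\pm i\lambda_kt}\phi_k|_\omega\}$ is minimal in $L_2((0,T)\times\omega)$. It has a biorthogonal family with $\|f_k^\pm\|_T\leqslant Ce^{|\lambda_k|^\beta}$.
\item[c)] The eigenfunctions satisfy $\|\phi_k\|_{L_2(\omega)}\geqslant ce^{-|\lambda_k|^\beta}$.
\end{itemize}
\end{corollary}
\begin{proof}
For solutions $u$ of (\ref{free}) and $v$ of (\ref{contr}) we have
$$
\int_0^T\!\!\int_\omega f\,\overline u=(v_t(T),u(T))-(v(T),u_t(T)).
$$
By (\ref{obs}) with time reversed, the functional $(v_1,u(T))-(v_0,u_t(T))$ is bounded by $C\|u\|_T$. Its Riesz representative is the control required in a). The functionals $u\mapsto c_k^\pm$ are bounded by $Ce^{|\lambda_k|^\beta}\|u\|_T$, and their representatives give b). For c) we apply (\ref{obs}) to a single mode.
\end{proof}

By taking a countable base of the topology, we see that in the cases of Proposition \ref{geom} with a) satisfied, one set of potentials of full measure serves all $\omega$. The time depends on $\omega$.

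Suppose that the signal (\ref{signal}) is known on $(0,2T)$. For $\lambda_k\ne0$ and $0<\tau<T$, part b) gives
$$
\int_0^T\left(y(t+\tau),f_k^\pm(t)\right)_{L_2(\omega)}dt=c_k^\pm e^{\pm i\lambda_k\tau}.
$$
Consequently the pair $\lambda=\pm i\lambda_k$, $f=f_k^\pm$ solves the BC equation of \cite{AMM},
$$
\int_0^T\left(\dot y(t+\tau)-\lambda y(t+\tau),f(t)\right)_{L_2(\omega)}dt=0,\qquad0<\tau<T.
$$
The converse assertion in \cite{AMM}, that the equation has no other eigenvalues, concerns scalar observations, and we do not claim it here. When the operator is known, every amplitude $c_k^\pm$ of an unknown source is a bounded functional of the observation on $(0,T)$. The series (\ref{signal}) then extends the observation to all times.

\subsection{Failure for analytic potentials}

If $M$ is analytic, $q_0=0$ and $\sigma_k=e^{-\mu_k}$, then the potential (\ref{random}) is almost surely analytic. The next theorem therefore shows that $\alpha=1$ cannot be allowed, even for spectral controllability. The use of analytic singularities as an obstruction to control goes back to \cite{Le}.

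\begin{theorem}\label{analytic}
Let $M$ be a closed orientable hyperbolic surface, and let $x_0\in M$. For all sufficiently small $r$, the following holds for the disc $\omega=B(x_0,r)$. If $q$ is real analytic, then (\ref{contr}) cannot reach a nonzero pair of finite sums of eigenfunctions, in any time $T$.
\end{theorem}
\begin{proof}
The surface has two disjoint closed geodesics, so one of them misses $x_0$. Take a ray from $x_0$ asymptotic to it, and restart the ray at its last visit to $x_0$. We obtain a ray $\Gamma$ such that, for a small $\rho>0$ and some $\epsilon\in(0,1/4)$, the set $\Gamma([\rho,\infty))$ lies at distance more than $2\epsilon$ from $x_0$. Put $y=\Gamma(\rho)$, $V=B(y,\epsilon)$ and $d(x)=\operatorname{dist}(x,x_0)$.

Lift the disc $B(x_0,2\rho)$ to the hyperbolic plane, and let $h$ be the Busemann function with $h(\Gamma(s))=-s$. On $\overline V$ the function $\psi=d+h+(h+\rho)^2$ is nonnegative and vanishes only at $y$.

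Let $r<\epsilon/2$, and suppose that $v$ reaches a nonzero pair of finite sums. We extend the control by zero outside $(0,T)$. Then $v=0$ for $t<0$, and $v$ is analytic and not identically zero for $t>T$. Let $t_0$ be the infimum of $t$ over the part of $\supp v$ lying over $M\setminus\overline\omega$. By finite speed of propagation, $t\geqslant t_0+d(x)-r$ on that part.

In particular, $\supp v$ contains a point $(t',x')$ with $t'<t_0+r$ and $r<d(x')<2r$. We can join $x'$ to $y$ outside $\overline\omega$ by a path of length at most $\rho+Cr$. By Holmgren's theorem, $\supp v$ then contains a point $(t'',y)$ with $t''\leqslant t_0+\rho+Cr$.

We minimize $F=t+h+(h+\rho)^2$ over $\supp v\cap(\R\times\overline V)$. On this set $F\geqslant t_0-r+\psi$, while $F(t'',y)\leqslant t_0+Cr$. If $r$ is small, independently of $q$, $T$ and $v$, the minimum is attained at a point $(t_*,x_*)$ with $x_*\in V$. By \cite[Theorem 8.5.6]{Ho}, the covector
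$$
dF=dt+(1+2(h+\rho))\,dh
$$
at this point belongs to the analytic wave front set of $v$. It must be characteristic. Since $|dh|=1$ and $|h+\rho|<1/4$, it equals $dt+dh$.

The bicharacteristic through this covector follows the ray from $x_*$ asymptotic to $\Gamma$. That ray stays within $\epsilon$ of $\Gamma([\rho,\infty))$, so it never meets $\overline\omega$. Analytic singularities propagate along it \cite{Ho2}, which contradicts the analyticity of $v$ for $t>T$.
\end{proof}

\end{document}
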